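# Tight Regret Bounds for Local Policy Updates Across Turns and Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that takes $T$ turns of $L$ tokens can be updated per token or per turn. We determine, up to universal constants, how this choice affects worst-case regret for *local* learners, which update each history separately from the critic's values for all actions there. Terminal rewards lie in $[0,1]$ and may change over $K$ rounds. The comparator is within KL divergence $D\in[1,TL]$ of a reference policy, and all rates below are capped at $K$.

With an exact critic, the best learner that uses only advantages has regret of order $D\sqrt K$ at the token scale and $\sqrt{\min\{T,D\}DK}$ at the turn scale. Keeping the state value reduces both to the optimal $\sqrt{DK}$, which a reward-weighted update attains. A uniform critic error adds a term that no local learner avoids. That term is between $\sqrt L$ and $L$ times larger for tokens than for turns.

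## 1 Introduction

A language-model agent samples tokens, but its environment responds only to complete turns. Either unit can serve as the action in a policy update, and the two choices describe the same policies and returns. This raises a basic question: does the choice change how fast the agent learns?

Ren et al. (2026) give two arguments for the turn scale. **The distribution-shift argument** finds an extra penalty in the improvement bound for token surrogates. **The critic-error argument** finds that a common error cap produces a token penalty at least $\sqrt L$ times larger. As they point out, these arguments compare certified penalties and leave achieved improvement open. They also concern a single update, so a sharper analysis or a different token method might close both gaps.

**Comparing achieved returns.** We compare the best possible local learners at each scale over an entire run, with rewards that vary between rounds. Both gaps are real in this model, but they have different causes. The critic-error gap holds for every local learner. The other gap comes from reducing action values to advantages.

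**Keeping the baseline.** Subtracting the state value leaves the expected policy gradient unchanged. We show that it nevertheless discards information worth a factor $\min\{n,D\}$ in the number of rounds, where $n$ counts the decisions in a trajectory. One additional number per history and round recovers this factor.

We make three contributions:

- We determine the minimax regret of local learners at each scale, with and without the state value, for every uniform critic error and $1\le D\le TL$ (Theorem 1).
- We separate the scales for standard updates with exact advantages. On long turns, constant-step token mirror descent has worst-case regret of order $K^{2/3}$, against $K^{1/2}$ for its turn version (Theorem 3). With i.i.d. rewards and a polynomially large vocabulary, no predetermined step-size schedule closes the gap (Theorem 4).
- With an exact critic, we show that a reward-weighted update has regret $\sqrt{DK/2}$ at most, in every finite stochastic environment (Theorem 5). Its family contains all memoryless updates that are invariant under tokenization (Proposition 1).

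## 2 Related Work

### 2.1 Update scales in LLM training

Recent improvement bounds treat token trust regions (Qi et al., 2026), multi-token likelihood ratios (Yoon et al., 2026), and complete turns (Ren et al., 2026). Gong et al. (2026) bound the bias of segment-level advantage estimates. These results control one update or estimator. Huang et al. (2026) analyze repeated mirror-descent updates in a contextual-bandit model of post-training. Our lower bounds cover every local learner at a given scale, including learners with unlimited memory.

### 2.2 Online learning in sequential decisions

Running a separate learner at each state goes back to Even-Dar et al. (2009) and to counterfactual regret minimization (Zinkevich et al., 2007). Summing local regrets gives the standard bound $O(\sqrt{nDK})$ for policy mirror descent (Cai et al., 2020). We remove its dependence on $n$ when $n>D$ and show that the result is optimal among advantage-only learners.

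Occupancy-measure methods (Zimin and Neu, 2013) and dilated-entropy methods (Fan et al., 2024) obtain near-optimal regret by solving a regularized problem over the whole process. Our optimal update needs only the ordinary action values of the current policy.

That update is a form of reward-weighted regression (Dayan and Hinton, 1997; Peters and Schaal, 2007), whose convergence for a fixed reward was proved by Štrupl et al. (2022). In a deterministic environment it is the linear version of Hedge on trajectories (Freund and Schapire, 1997), and our proof extends that potential argument. Anchoring to a reference policy follows Fang et al. (2020) and Sokota et al. (2023). We claim neither update as new.

## 3 Agentic RL with Changing Rewards

### 3.1 Turns and Tokens as Decisions

A trajectory $\tau$ has $T$ turns of $L$ tokens, with shorter outputs padded. The vocabulary and observation sets are finite. The prompt distribution and the environment are fixed and may be stochastic.

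A *scale* divides each turn into equal blocks and treats each block as an action. Let $n$ be the number of actions, so $n=TL$ at the token scale and $n=T$ at the turn scale. Write $x_i$ for the full history before action $a_i$.

In round $k=1,\dots,K$, the learner holds a policy $\pi_k$ and faces a terminal reward $R_k(\tau)\in[0,1]$. Variation in $R_k$ can represent a changing judge or noise in the round's objective. Set $\mathcal J_k(\pi)=\mathbb E_\pi R_k(\tau)$. Let $Q_k$, $V_k$ and $A_k=Q_k-V_k$ be the values and advantages of $\pi_k$ under $R_k$.

Fix a reference policy $\pi_{\rm ref}$ with full support. The divergence between trajectory laws,

$$
\mathrm{KL}(\pi^\star\|\pi)=\mathbb E_{\pi^\star}\sum_{i=1}^n \mathrm{KL}\big(\pi^\star(\cdot\mid x_i)\,\|\,\pi(\cdot\mid x_i)\big),
$$

is the same at every scale. A *comparator* is a policy $\pi^\star$ with $\mathrm{KL}(\pi^\star\|\pi_{\rm ref})\le D$. The regret against it is

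$$
\mathrm{Reg}_K=\sum_{k=1}^K\big[\mathcal J_k(\pi^\star)-\mathcal J_k(\pi_k)\big].
$$

Throughout, $D\ge1$ and $d=\min\{n,D\}$.

### 3.2 Local Learners

After round $k$, a critic reports $\widehat Q_k(x,a)\in[0,1]$ with $|\widehat Q_k-Q_k|\le\epsilon$ everywhere. Put $\widehat V_k(x)=\sum_a\pi_k(a\mid x)\widehat Q_k(x,a)$ and $\widehat A_k=\widehat Q_k-\widehat V_k$.

- A learner is **local** if $\pi_k(\cdot\mid x)$ is a deterministic function of $(\widehat Q_j(x,\cdot))_{j<k}$.
- It is **advantage-only** if $\pi_k(\cdot\mid x)$ is a deterministic function of $(\widehat A_j(x,\cdot))_{j<k}$.

These functions may depend on $x,k,K,D,\epsilon$, the environment, and $\pi_{\rm ref}$. Computation is not counted.

Advantage-only learners include tabular natural policy gradient, regret matching, and statewise maximization of the clipped PPO objective. Exact token advantages within a turn are determined by the turn advantages and the policy. Hence any rule that redistributes exact credit inside a turn, applied separately at each turn-start history, is advantage-only at the turn scale.

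## 4 Regret Across Turns and Tokens

We first give the optimal rates and then examine standard token updates. All proofs are in Appendix A.

### 4.1 Optimal Regret at Each Scale

For a given environment and reference policy, minimize over learners the largest regret over rewards, critics and comparators. Then take the supremum over environments and reference policies. Call the result $\mathfrak R^{\rm adv}$ for advantage-only learners and $\mathfrak R^{\rm loc}$ for local learners.

**Theorem 1 (Minimax regret).** *At every scale, for $1\le D\le TL$, $K\ge1$ and $\epsilon\in[0,1]$,*

$$
\begin{aligned}
\mathfrak R^{\rm adv}&\asymp\min\Big\{K,\ \sqrt{dDK}+K\epsilon\sqrt{dn}\Big\},\\
\mathfrak R^{\rm loc}&\asymp\min\Big\{K,\ \sqrt{DK}+K\epsilon\sqrt{dn}\Big\},
\end{aligned}
$$

*with universal constants. The lower bounds hold with binary tokens, a uniform reference policy, and empty observations.*

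Before the cap at $K$, the terms are:

| Term | Token scale | Turn scale |
|---|---|---|
| Advantages only | $D\sqrt K$ | $\sqrt{\min\{T,D\}DK}$ |
| Advantages and value | $\sqrt{DK}$ | $\sqrt{DK}$ |
| Added cost of critic error | $K\epsilon\sqrt{TLD}$ | $K\epsilon\sqrt{T\min\{T,D\}}$ |

The ratio in the first row is $\max\{1,\sqrt{D/T}\}$. With exact advantages, turns therefore help once the comparator differs from the reference by much more than one nat per turn. The ratio in the last row is larger by a further $\sqrt L$.

The advantage-only lower bound hides a path through the tree of histories. Every decision on the path receives noise of constant size, yet the noise cancels along the path so that rewards stay bounded. The hidden action is the one that pulls the value back toward $1/2$. A learner that sees only advantages cannot tell which direction that is.

The upper bounds use a positive function $u$ and an anchor weight $\alpha\in[0,1)$. Starting from $\pi_1=\pi_{\rm ref}$, set

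$$
\widetilde\pi_k(a\mid x)\propto\pi_k(a\mid x)\,u\big(\widehat Q_k(x,a)\big),\qquad
\pi_{k+1}(a\mid x)\propto\widetilde\pi_k(a\mid x)^{1-\alpha}\pi_{\rm ref}(a\mid x)^{\alpha}.
\tag{1}
$$

The *exponential update* takes $u(q)=e^{\eta q}$ and is advantage-only. For $\epsilon=\alpha=0$, it maximizes

$$
\mathcal S(\pi')-\frac1\eta\,\mathbb E_{\pi_k}\sum_i\mathrm{KL}\big(\pi'(\cdot\mid x_i)\,\|\,\pi_k(\cdot\mid x_i)\big),
\qquad
\mathcal S(\pi')=\mathbb E_{\pi_k}\sum_i(\rho_i-1)A_k(x_i,a_i),
$$

where $\rho_i=\pi'(a_i\mid x_i)/\pi_k(a_i\mid x_i)$. At the two scales, $\mathcal S$ is the token or turn surrogate of Ren et al. (2026).

**Theorem 2 (Anchored mirror descent).** *For every $D\ge1$, there are $\eta,\alpha$ depending only on $n,D,K,\epsilon$ such that the exponential update satisfies*

$$
\mathrm{Reg}_K\le3\sqrt{dDK}+2K\epsilon\sqrt{dn}.
$$

*If $\epsilon=0$, the choice $\alpha=0$, $\eta=\sqrt{8D/(nK)}$ gives the classical bound $\sqrt{nDK/2}$.*

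With an exact critic, the regret is thus at most $3D\sqrt K$, however long the trajectory is.

### 4.2 The Cost for Standard Token Updates

Without the anchor, long turns change the exponent of $K$.

**Theorem 3 (Unanchored token updates).** *Let $\epsilon=\alpha=0$, $1\le D\le\sqrt K$, and $TL\ge(DK)^{1/3}$. The token-scale exponential update with $\eta=(D/K^2)^{1/3}$ has regret at most $4(DK)^{2/3}$. Conversely, for every constant step size $\eta>0$, some reference policy on binary tokens, reward sequence and comparator give regret at least $c(DK)^{2/3}$, where $c>0$ is universal.*

By Theorem 2, the same update at the turn scale, suitably tuned, has regret at most $\sqrt{TDK/2}$ for every $L$.

A separation also holds for a fixed objective observed with independent noise. Call a learner *score-based* if there are predetermined real weights $w_{kj}(x)$ such that the scores $S_k(x,a)=\sum_{j<k}w_{kj}(x)A_j(x,a)$ satisfy

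$$
S_k(x,a)\le S_k(x,a')\ \Longrightarrow\ \pi_k(a\mid x)\le\pi_k(a'\mid x).
$$

With a uniform reference, this covers the exponential update under any predetermined schedule of step sizes, anchors and momentum.

**Theorem 4 (Independent reward noise).** *Let $TL\ge2$, $0<\gamma\le1/4$, and $K=\lfloor(TL/(52\gamma))^2\rfloor\ge1$. Take a vocabulary of size $(12TLK)^8$ and a uniform reference. There is a distribution of reward functions with values in $[0,1]$ for which the following holds. If the $R_k$ are i.i.d. from it and advantages are exact, then for every score-based token learner, with probability at least $3/4$, all of $\pi_1,\dots,\pi_K$ are at least $\gamma$ below the optimal mean return.*

These token learners need $\Omega(T^2L^2/\gamma^2)$ rounds. Every policy in this instance has divergence $O(TL\log(TL/\gamma))$ from the reference. Since $R_k$ is independent of $\pi_k$, Theorem 2 shows that turn updates reach expected average gap $\gamma$ within $O(T^2L\log(TL/\gamma)/\gamma^2)$ rounds.

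> **Takeaway.** Among local learners with exact advantages, moving to the turn scale saves up to a factor of order $L$ in the worst-case number of rounds.

## 5 A Scale-Invariant Policy Update

### 5.1 Restoring the State Value

The *linear update* is (1) with $u(q)=1+\kappa q$ and $\kappa=e^\eta-1$. For $\epsilon=\alpha=0$, it reads

$$
\boxed{\ \pi_{k+1}(a\mid x)=\pi_k(a\mid x)\left(1+\frac{\kappa A_k(x,a)}{1+\kappa V_k(x)}\right).\ }
\tag{2}
$$

It maximizes the same surrogate under a value-weighted penalty:

$$
\mathcal S(\pi')-\mathbb E_{\pi_k}\sum_i\frac{1+\kappa V_k(x_i)}{2\kappa}(\rho_i-1)^2.
$$

Within a turn, $Q_k(x_i,a_i)=V_k(x_{i+1})$, so the ratios $u(Q_k)/u(V_k)$ telescope. Applying (2) to each token gives exactly the policy obtained by applying it to complete turns.

**Theorem 5 (Regret independent of turns and tokens).** *Let $\eta=\sqrt{8D/K}$. If $\epsilon=\alpha=0$, then in every environment and at every scale the linear update satisfies*

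$$
\mathrm{Reg}_K\le\sqrt{DK/2}.
$$

*If $\epsilon>0$ and $K\ge8D$, a suitable $\alpha$ gives $\mathrm{Reg}_K\le\sqrt{DK/2}+4K\epsilon\sqrt{dn}$.*

The constant in the first bound cannot be reduced. For a single decision among $B$ actions, $\sqrt{K\log B/2}$ is asymptotically optimal (Cesa-Bianchi and Lugosi, 2006, Section 3.7). On the instance of Theorem 4, the linear update needs only $O(TL\log(TL/\gamma)/\gamma^2)$ rounds.

### 5.2 Uniqueness Under Token Refinement

A *memoryless rule* maps each finite unordered list of probabilities $p_a>0$ and values $q_a\in(0,1)$ to new probabilities. Given any grouping of the list, such as by first token, we can apply the rule to the group masses and mean values, and then within each group. The rule is *refinement-invariant* if this always agrees with applying it to the original list.

**Proposition 1 (Invariant rules are linear).** *A memoryless rule is refinement-invariant if and only if it has the form $p_a\mapsto p_au(q_a)/u(\sum_bp_bq_b)$, with $u$ affine and positive on $(0,1)$. The only such rule that depends on values through advantages alone is the identity.*

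> **Takeaway.** With an exact critic, keeping the state value gives token updates the optimal regret. Under a common error cap, turns retain an advantage that no local token learner can remove.

## 6 Conclusion

For local learners, the token scale has two costs. One comes from discarding the state value and disappears under the linear update. The other comes from consulting an inexact critic at more decisions and is unavoidable.

Our model supplies values for all actions and updates histories separately. It does not cover shared parameters or the number of rollouts needed to fit the critic. The lower bounds also use rewards that vary between rounds, so they do not address a fixed reward with exact advantages.

## Appendix A Proofs of the Regret Guarantees

For a fixed comparator, write $\Phi(\pi)=\mathrm{KL}(\pi^\star\|\pi)$, $\Phi_k=\Phi(\pi_k)$, and $\Delta_k=\mathcal J_k(\pi^\star)-\mathcal J_k(\pi_k)$. Expectation under $\pi^\star$ is $\mathbb E_\star$. We set $V(x_{n+1})=R(\tau)$, so $Q(x_i,a_i)=\mathbb E[V(x_{i+1})\mid x_i,a_i]$ whichever policy generates the trajectory.

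### A.1 One Exact Update

**Lemma 1.** *Let $\pi$ have full support and values $Q,V$ under a reward in $[0,1]$. Let $\pi^+\propto\pi\,u(Q)$ and $\Delta=\mathcal J(\pi^\star)-\mathcal J(\pi)$. Then $\Phi(\pi^+)\le\Phi(\pi)-\eta\Delta+E$, where one may take:*

1. *$E=\eta^2/8$ for the linear update;*
2. *$E=n\eta^2/8$ for the exponential update;*
3. *$E=\eta^2(\Phi(\pi)+1)/2$ for the exponential update with $\eta\le1$.*

*Proof.* For the linear update, $\ell=\log u$ is concave, and the normalizer at $x$ is $u(V(x))$. Jensen's inequality gives $\mathbb E_\star\ell(Q(x_i,a_i))\ge\mathbb E_\star\ell(V(x_{i+1}))$. Therefore

$$
\Phi(\pi)-\Phi(\pi^+)
=\mathbb E_\star\sum_i\big[\ell(Q(x_i,a_i))-\ell(V(x_i))\big]
\ge\mathbb E_\star\ell(R)-\mathbb E\,\ell(V(x_1)).
$$

On $[0,1]$, concavity gives $\ell(q)\ge\eta q$. Hoeffding's lemma for a Bernoulli variable gives $\ell(q)\le\eta q+\eta^2/8$. This proves part 1.

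For the exponential update, put $\psi(x)=\log\mathbb E_{a\sim\pi}e^{\eta A(x,a)}$. Telescoping gives $\mathbb E_\star\sum_iA(x_i,a_i)=\Delta$, so

$$
\Phi(\pi^+)=\Phi(\pi)-\eta\Delta+\mathbb E_\star\sum_i\psi(x_i).
$$

Hoeffding's lemma gives $\psi\le\eta^2/8$, proving part 2.

For part 3, let $v(x)=\mathbb E_{a\sim\pi}A(x,a)^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\psi\le\eta^2v$. Put $Y_i=\sum_{j\ge i}v(x_j)$. Under $\pi$, the advantages are among the orthogonal increments of the value martingale. Hence

$$
\mathbb E_\pi[Y_i\mid x_i]\le\mathrm{Var}_\pi(R\mid x_i)\le\tfrac14.
$$

We now use Khasminskii's argument. Let $M$ be the largest value of $\mathbb E_\pi[e^{2Y_i}\mid x_i]$ over all $i$ and reachable $x_i$. Pathwise,

$$
e^{2Y_i}-1=\sum_{j\ge i}\big(e^{2Y_j}-e^{2Y_{j+1}}\big)\le\sum_{j\ge i}2v(x_j)e^{2Y_j}.
$$

Conditioning the $j$th term on $x_j$ gives $M-1\le M/2$, so $M\le2$. The Donsker–Varadhan inequality then yields

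$$
2\,\mathbb E_\star Y_1\le\Phi(\pi)+\log\mathbb E_\pi e^{2Y_1}\le\Phi(\pi)+1.\qquad\square
$$

### A.2 Critic Error and the Upper Bounds

**Lemma 2.** *Suppose $\widetilde\pi(a\mid x)\propto\pi^+(a\mid x)e^{\zeta(x,a)}$ with $|\zeta|\le b$, and set $s=b\sqrt{n/(2D)}$. Then*

$$
\Phi(\widetilde\pi)\le\Phi(\pi^+)+2nb,
\qquad
\Phi(\widetilde\pi)\le(1+s)\big(\Phi(\pi^+)+sD\big).
$$

*After anchoring with weight $\alpha$, the divergence is at most $(1-\alpha)\Phi(\widetilde\pi)+\alpha D$.*

*Proof.* At one history, let $p$ and $q$ be the action laws of $\pi^\star$ and $\pi^+$. The perturbation increases the local divergence by $\log\mathbb E_qe^\zeta-\mathbb E_p\zeta$. This is at most $2b$. By Hoeffding's lemma and Pinsker's inequality, it is also at most $b\sqrt{2\mathrm{KL}(p\|q)}+b^2/2$.

Summing over decisions and applying Cauchy–Schwarz gives

$$
\Phi(\widetilde\pi)\le\Phi(\pi^+)+2s\sqrt{D\Phi(\pi^+)}+s^2D\le(1+s)\big(\Phi(\pi^+)+sD\big).
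$$

The last claim holds because the normalizer of a geometric mixture is at most one, by Hölder's inequality. $\square$

We apply this with $\pi^+$ the exact update and $\zeta=\log u(\widehat Q_k)-\log u(Q_k)$. Thus $b=\eta\epsilon$ for the exponential update and $b=\kappa\epsilon$ for the linear update.

*Proof of Theorem 2.* With $\alpha=0$, Lemma 1(2) and the first bound of Lemma 2 give

$$
\mathrm{Reg}_K\le D/\eta+\eta nK/8+2nK\epsilon.
$$

Taking $\eta=\sqrt{8D/(nK)}$ proves the classical bound and the case $n\le D$.

For $n>D$, take $\eta=K^{-1/2}$, $r=\eta^2/2$, and $1-\alpha=1/((1+r)(1+s))$. Then $(1+r)\alpha\le r+s$. Lemma 1(3) and Lemma 2 give

$$
(1+r)\Phi_{k+1}\le(1+r)\Phi_k-\eta\Delta_k+r(1+D)+2sD.
$$

Summing over $k$, and using $r\le1/2$ and $D\ge1$,

$$
\mathrm{Reg}_K\le\frac{3D}{2\eta}+\eta KD+K\epsilon\sqrt{2nD}
=\tfrac52D\sqrt K+K\epsilon\sqrt{2nD}.\qquad\square
$$

*Proof of Theorem 5.* For $\epsilon=\alpha=0$, summing Lemma 1(1) gives $\mathrm{Reg}_K\le D/\eta+\eta K/8=\sqrt{DK/2}$.

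If $K\ge8D$, then $\eta\le1$ and $b\le2\eta\epsilon$. For $n\le D$, take $\alpha=0$. Lemma 2 adds at most $2nb/\eta\le4n\epsilon$ to the regret per round. For $n>D$, take $1-\alpha=1/(1+s)$. The addition is then at most $2sD/\eta\le4\epsilon\sqrt{nD}$. $\square$

Together with $\mathrm{Reg}_K\le K$, these results prove the upper bounds in Theorem 1. When $K<8D$, we use $K\le\sqrt{8DK}$.

### A.3 The Lower Bounds in Theorem 1

We use binary tokens, a uniform reference and empty observations. Each construction is random. A lower bound on its expected regret yields a fixed sequence of rewards and critics, and a comparator, with at least that regret.

We first recall the standard estimate for finding one biased coin. For $c\in[B]$, let $P_c$ be the law of $B$ independent signs, where coordinate $c$ has mean $g$ and the others are fair.

**Lemma 3.** *Let $B\ge2$ and $Kg^2\le\frac12\log B$. Draw $c$ uniformly. If a probability vector $p$ is computed from at most $K$ independent samples of $P_c$, then $\mathbb E[1-p(c)]\ge1/7$.*

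*Proof.* Let $\Lambda_c$ be the likelihood ratio against all-fair signs, whose expectation we write as $\mathbb E_0$. Then $\mathbb E_0\Lambda_c^2\le(1+g^2)^K\le\sqrt B$. By Cauchy–Schwarz,

$$
\mathbb E\,p(c)=\frac1B\sum_c\mathbb E_0[p(c)\Lambda_c]\le B^{-1/2}B^{1/4}\le2^{-1/4}<\tfrac67.\qquad\square
$$

**The term $\sqrt{DK}$.** Let $B=2^{\lfloor D\rfloor}$, and let $y(\tau)\in[B]$ encode the first $\lfloor D\rfloor$ tokens. Draw $c$ uniformly and take

$$
R_k=\frac{1+\xi_k(y(\tau))}2,\qquad \xi_k\overset{\rm iid}{\sim}P_c,\qquad g=\min\Big\{1,\sqrt{\tfrac{\log B}{2K}}\Big\}.
$$

The comparator emits $c$ and then uniform tokens. By Lemma 3, every learner has expected regret at least $Kg/14$, which is of order $\min\{K,\sqrt{DK}\}$.

**The term $\sqrt{dDK}$ for advantage-only learners.** Set

$$
m=\lfloor d\rfloor,\qquad w=\lfloor D/m\rfloor,\qquad B=2^w,\qquad
g=\min\Big\{\frac1m,\sqrt{\frac{\log B}{2K}}\Big\}.
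$$

If $D<n$, then $w=1$. Otherwise $w\le D/n\le TL/n$. So every action has at least $w$ tokens, and we call its first $w$ tokens its *class* $y(a)\in[B]$. Let $p_k(\cdot\mid x)$ be the learner's law on classes.

Draw $c_1,\dots,c_m$ independently and uniformly from $[B]$. The comparator uses class $c_i$ at decision $i\le m$ and is otherwise uniform. Its divergence is $mw\log2\le D$. A history at decision $i\le m$ is *on-path* if its earlier classes are $c_1,\dots,c_{i-1}$.

*Construction.* In round $k$, work downward from the root, where $Z=0$. At an on-path history $x$ of level $i$, define a sign vector $\xi^0(x,\cdot)$ as follows.

- For $y\ne c_i$, the entry $\xi^0(x,y)$ is a fresh fair sign.
- The entry $\xi^0(x,c_i)$ is $-\operatorname{sign}Z(x)$, or a fresh fair sign if $Z(x)=0$.

For each child $x'$ reached with class $c_i$, set

$$
Z(x')=Z(x)+\xi^0(x,c_i)-\sum_yp_k(y\mid x)\xi^0(x,y).
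$$

Independently draw $I\in\{0,\dots,m\}$ with $\Pr(I=i)=g$ for each $i\ge1$. Let $\xi_k=\xi^0$, except that $\xi_k(x,c_I)=1$ at on-path histories of level $I$. At on-path histories, define

$$
A_k(x,a)=\frac1{12}\Big[\xi_k(x,y(a))-\sum_yp_k(y\mid x)\xi_k(x,y)\Big].
$$

Set $A_k=0$ elsewhere, and let $R_k=\frac12+\sum_iA_k(x_i,a_i)$. Each summand is conditionally centered under $\pi_k$. Hence $\mathcal J_k(\pi_k)=1/2$, and $A_k$ is the true advantage. The critic is exact.

*The rewards are bounded.* Each increment of $Z$ has magnitude at most $2$. When $Z\neq0$, the increment is zero or has the opposite sign to $Z$. By induction, $|Z|\le2$. Leaving the path contributes at most $2$ more, and the modification at level $I$ changes one term by at most $2$. Thus $|R_k-\frac12|\le6/12$.

*Each history faces the problem of Lemma 3.* Condition on $c_1,\dots,c_m$ and all earlier rounds. Negating all fresh signs negates $Z$ and $\xi^0$, so $\xi^0(x,c_i)$ is fair. It depends only on signs at strict ancestors and its own tie-break. It is therefore independent of the other coordinates at $x$ and of $I$.

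It follows that $\xi_k(x,\cdot)$ has conditional law $P_{c_i}$, whatever happened earlier. Given the hidden classes, these vectors are i.i.d. across rounds.

Now fix $c_1,\dots,c_{i-1}$ and an on-path history $x$ of level $i$. The class $c_i$ is still uniform. Because the learner is advantage-only, induction on $k$ shows that $p_k(\cdot\mid x)$ is a fixed function of $(\xi_j(x,\cdot))_{j<k}$. By Lemma 3, the expected advantage of class $c_i$ is

$$
\frac g{12}\,\mathbb E\big[1-p_k(c_i\mid x)\big]\ge\frac g{84}.
$$

The comparator stays on-path, and its law for $x_i$ depends only on $c_1,\dots,c_{i-1}$. Summing over $i$ and $k$, and using $m\ge d/2$ and $mw\ge D/2$,

$$
\mathbb E\,\mathrm{Reg}_K\ge\frac{Kmg}{84}\ge\frac1{300}\min\{K,\sqrt{dDK}\}.
$$

**The term $K\epsilon\sqrt{dn}$ for all local learners.** Let $f(a)\in\{\pm1\}$ encode the first token of action $a$. Draw independent fair signs $\sigma_1,\dots,\sigma_n$, and set

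$$
\beta=\sqrt{d/n},\qquad \epsilon_0=\min\Big\{\epsilon,\frac1{8\sqrt{dn}}\Big\}.
$$

At decision $i$, the comparator chooses $f(a)=\sigma_i$ with probability $(1+\beta)/2$ and is otherwise uniform. Its divergence is at most $n\beta^2=d\le D$.

In each round, start with value $1/2$ at the root. At a history $x$ of level $i$, define

$$
A_k(x,a)=\frac{\epsilon_0\sigma_i}{2}\Big(f(a)-\mathbb E_{a'\sim\pi_k(\cdot\mid x)}f(a')\Big)\,
\mathbf 1\big\{|V_k(x)-\tfrac12|\le\tfrac14\big\}.
$$

Give the child the value $V_k(x)+A_k(x,a)$, and let $R_k$ be the value at the leaf. All values lie in $[1/8,7/8]$. They are the true values of $\pi_k$, since the increments are centered. The critic reports $\widehat Q_k(x,a)=V_k(x)$, with error at most $\epsilon_0$.

By induction on $i$, every $V_k(x)$ and $\pi_k(\cdot\mid x)$ at level $i$ is a function of $\sigma_1,\dots,\sigma_{i-1}$. Fix $k$ and sample a trajectory from the comparator. Given $x_i$ and $\sigma_1,\dots,\sigma_{i-1}$, the next increment has mean $\epsilon_0\beta/2$ when the indicator is one, and is zero otherwise.

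The total drift is at most $\epsilon_0\sqrt{dn}/2\le1/16$. The martingale part has variance at most $n\epsilon_0^2\le1/64$. For an indicator to vanish, this martingale must exceed $3/16$ in magnitude. By Doob's inequality, that has probability at most $4/9$. Therefore

$$
\mathbb E\,\mathrm{Reg}_K\ge\frac59\cdot\frac{K\epsilon_0\sqrt{dn}}2\ge\frac K4\min\Big\{\epsilon\sqrt{dn},\frac18\Big\}.
$$

For each class of learners, taking the larger applicable bound completes the proof of Theorem 1. $\square$

### A.4 Unanchored Token Updates

*Proof of Theorem 3.* Put $H=(DK)^{1/3}$, so $D\le H\le\sqrt K$.

*Upper bound.* Here $\eta=H/K$, so $\eta^2K\le1$. Lemma 1(3) and $\Delta_k\ge-1$ give

$$
\Phi_{k+1}+1\le(1+\eta^2/2)(\Phi_k+1)+\eta.
$$

Hence $\Phi_k+1\le\sqrt e\,(D+1+H)\le3\sqrt e\,H$ for $k\le K$. Summing Lemma 1(3) yields

$$
\mathrm{Reg}_K\le\frac D\eta+\frac{\eta K}2\cdot3\sqrt e\,H\le4H^2.
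$$

*Small steps.* Suppose $\eta\le64H/K$ or $K<64$. Reward exactly the trajectories whose first token is $1$, and give that token reference probability $e^{-D}$. The comparator emits it and then follows the reference.

The token's probability in round $k$ is at most $e^{-D+\eta(k-1)}$. Each round with $k-1\le D/(2\eta)$ therefore costs at least $1/3$. If $\eta\le64H/K$, there are at least $H^2/128$ such rounds. If $K<64$, the first round suffices because $H^2<64$.

*Large steps.* Suppose $\eta>64H/K$ and $K\ge64$. Set

$$
\nu=\tfrac12\tanh(\eta/8)\ge\frac{\min\{\eta,1\}}{17},\qquad
M=\min\Big\{\lceil H\rceil,\Big\lfloor\frac1{2\nu}\Big\rfloor\Big\}.
$$

Then $1\le M\le TL$ and $H^2/(17K)\le M\nu\le1/2$.

The comparator emits $M$ ones and then follows the reference. A first zero at position $i\le M$ is an *exit*. Let $\theta_i$ be the learner's log-odds of this exit and $q_i$ its conditional probability. Choose the reference so that $e^{\theta_i}=1/M$. The comparator's divergence is $M\log(1+1/M)\le1$.

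Call $z\in\mathbb R^M$ *admissible* if $|z_i|\le1/4$ and $|\sum_{j\ge i}q_jz_j|\le1/4$ for all $i$. Given such $z$, reward $M$ ones with $1/2$, and reward exit $i$ with

$$
\tfrac12+z_i+\sum_{j>i}q_jz_j\in[0,1].
$$

The update then adds $\eta z_i$ to $\theta_i$, and the round's regret is $-\sum_iq_iz_i$. We use three phases.

1. **Raise all exit odds from $1/M$ to $1$.** While the odds lie in $[j/M,(j+1)/M]$, any common value $|z_i|\le1/(8j)$ is admissible. This interval has logarithmic length at most $1/j$, so it can be crossed exactly in $\lceil8/\eta\rceil$ rounds. The phase takes at most $H(8/\eta+1)\le K/4$ rounds.

2. **Oscillate for $\lfloor K/4\rfloor$ pairs of rounds.** Use $z_i=(-1)^i/4$ and then its negative. The exit probabilities in the two rounds are $1/2$ and $1/2+(-1)^i\nu$. All relevant partial sums have magnitude at most $1/8+M\nu/4\le1/4$. Each pair returns $\theta$ to zero and has total regret $M\nu/4$.

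3. **Reverse the first phase.** Use $z=0$ in any remaining rounds.

The function $F(\theta)=\log(1+e^\theta)$ is convex, so

$$
-q_iz_i\ge\frac{F(\theta_i)-F(\theta_i+\eta z_i)}\eta.
$$

These lower bounds cancel between the first and third phases. Hence

$$
\mathrm{Reg}_K\ge\lfloor K/4\rfloor\,\frac{M\nu}4\ge\frac{H^2}{600}.\qquad\square
$$

### A.5 Independent Reward Noise

*Proof of Theorem 4.* Use empty observations, and set

$$
n=TL,\quad N=12nK,\quad \lambda=\sqrt{2\log N},\quad \sigma=\frac1{13\lambda},\quad g=\frac{2\gamma}n,\quad \mu_i=\frac14+g(i-1).
$$

The all-ones trajectory has reward $\mu_{n+1}$. A trajectory that first differs from it at position $i$, with token $a$, has reward

$$
\mu_i+\operatorname{clip}\big(\sigma\xi_{k,i,a},-\tfrac14,\tfrac14\big),
$$

where the $\xi_{k,i,a}$ are independent standard Gaussians. These reward functions are i.i.d. and take values in $[0,1]$. The optimal mean return is $\mu_{n+1}$.

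Let $x_i$ be the prefix of $i-1$ ones, and put $p_{k,i}=\pi_k(1\mid x_i)$. Then

$$
Q_j(x_i,1)=\mu_i+G_{j,i}+\sigma W_{j,i},\qquad
G_{j,i}=g\,(1+p_{j,i+1}+p_{j,i+1}p_{j,i+2}+\cdots).
$$

Here $W_{j,i}$ is a combination of round-$j$ clipped standard Gaussians. Its coefficients are nonnegative, sum to at most one, and are determined by earlier rounds. Symmetric clipping preserves sub-Gaussianity, so $W_{j,i}$ is conditionally centered and $1$-sub-Gaussian.

For each $(k,i)$, let $\omega$ be the vector $(w_{kj}(x_i))_{j<k}$ normalized to Euclidean length one. If that vector is zero, the policy at $x_i$ is uniform, so $p_{k,i}\le1/2$ and we omit the pair. Each of the following events fails with probability at most $1/12$.

1. **$\sum_j\omega_jW_{j,i}\le\lambda$ for all $(k,i)$.** Each pair fails with probability at most $e^{-\lambda^2/2}=1/N$.

2. **For all $(k,i)$, some $a\ne1$ has $\sum_j\omega_j\xi_{j,i,a}\ge2\lambda$.** For a given pair, these are $N^8-1$ independent standard Gaussians. Each exceeds $2\lambda$ with probability at least $(2\pi)^{-1/2}e^{-(2\lambda+1)^2/2}\ge N^{-6}/12$. Since $N\ge24$, the pair fails with probability at most $1/N$.

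3. **No noise variable is clipped.** There are at most $N^9/12$ variables, and each is clipped with probability at most $2e^{-1/(32\sigma^2)}\le2N^{-10}$.

On their intersection, we prove by induction on $k$ that all $p_{k,i}\le1/2$. If this holds in earlier rounds, then $0\le G_{j,i}\le2g$ for $j<k$. Therefore

$$
\Big|\sum_j\omega_jG_{j,i}\Big|\le2g\sqrt K\le\frac1{13}=\sigma\lambda.
$$

For the token $a$ supplied by event 2,

$$
\sum_j\omega_j\big[A_j(x_i,a)-A_j(x_i,1)\big]\ge2\sigma\lambda-\sigma\lambda-\sigma\lambda=0.
$$

A score-based learner gives $a$ at least as much probability as token $1$, which completes the induction.

Each $\pi_k$ thus has mean return at most $\mu_1+g$. Its gap to the optimum is at least $g(n-1)\ge\gamma$. $\square$

### A.6 Refinement Invariance

*Proof of Proposition 1.* A rule of the stated form is invariant because its ratios telescope.

Conversely, take an invariant rule and fix the mean value $v\in(0,1)$. Describe an entry by $z=(pq,p(1-q))$. In a list with at least two entries, $z$ lies in the rectangle $(0,v)\times(0,1-v)$. Grouping all other entries together shows that the entry's new probability is a function $\varphi_v(z)$.

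Grouping two entries of a three-entry list gives

$$
\varphi_v(z+z')=\varphi_v(z)+\varphi_v(z')
$$

whenever all three arguments lie in the rectangle. Additivity gives homogeneity for positive rational factors. Nonnegativity gives monotonicity along rays, and hence homogeneity for all positive factors. So $\varphi_v$ extends to an additive, positively homogeneous function on the open quadrant, which is linear.

The rule is therefore $p\mapsto p\,u_v(q)$, where $u_v$ is affine and nonnegative on $(0,1)$. Normalization gives $u_v(v)=1$, so $u_v$ is positive on $(0,1)$.

For any $v,w,q\in(0,1)$, there is a list of mean $v$ containing a group of mean $w$ that has an entry of value $q$. Invariance gives $u_v(q)=u_v(w)u_w(q)$. Taking $u=u_{1/2}$ yields $u_w(q)=u(q)/u(w)$, as required.

Finally, $u(q)/u(v)=1+u'\,(q-v)/u(v)$, where $u'$ is the slope of $u$. This depends only on $q-v$ exactly when $u'=0$, in which case the rule is the identity. $\square$
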